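\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\WA}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Worst-Case Garbage Collection in Large-Scale Solid-State Storage:\\
The Optimal Performance-Durability Tradeoff for Large Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garbage collection (GC) in a solid-state drive (SSD) should copy few pages and
wear all blocks evenly. We determine how well an online algorithm can meet both
goals on its worst workload. We consider a page-mapped SSD with utilization
$\rho$, workloads that do not depend on the random choices of the algorithm,
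and the limit in which both the number of blocks and the block size grow.
Deterministic algorithms are known to need write amplification $1/(1-\rho)$.
We prove that the optimum over randomized algorithms is
\[
1+\frac{\rho}{2(1-\rho)},
\]
so randomization removes exactly half of the extra writes. The lower bound
covers every way of placing data and selecting victims. It comes from an
explicit workload that is harder than uniform random writes. The upper bound is
attained by a \emph{random-delay algorithm (RDA)}, which also keeps the erase
counts of all blocks within two of each other at all times. Keeping them within
one raises the optimum back to $1/(1-\rho)$. In this limit, the worst-case
tradeoff curve therefore consists of a single step.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Flash memory is written in \emph{pages} and erased in \emph{blocks} of many
pages. An SSD serves an update by writing a new copy of the data and leaving the
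old copy behind. To recover the space, it runs \emph{garbage collection (GC)},
which moves the live pages out of a victim block and erases the block. The moves
consume bandwidth, and each erasure uses up part of the limited life of a block.
A GC algorithm thus has two goals: a low \emph{cleaning cost} and good
\emph{wear-leveling}.

Li, Lee and Lui \cite{LLL13} asked for the optimal tradeoff between these goals
under general workloads. They derived a tradeoff curve for rules that select the
victim according to its number of valid pages, and proposed the randomized
greedy algorithm (RGA) to follow it. Their curve takes the distribution of valid
pages over blocks as given. However, an algorithm shapes this distribution
through its placement of data, and its designer does not know the workload. It
is then natural to ask what the best of \emph{all} algorithms can guarantee on
\emph{every} workload, and whether randomization improves that guarantee.

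Two benchmarks are known. Both are stated in terms of \emph{write
amplification}, the number of physical writes per host write. Under uniform
random writes, greedy victim selection is optimal \cite{YMR15}. For large blocks
and utilization $\rho=0.9$, its write amplification is about $5.18$
\cite{Desnoyers12}. On arbitrary workloads, Lange, Naor and Yadgar \cite{LNY22}
showed that no deterministic algorithm has a better guarantee than greedy. For
large blocks this guarantee is $1/(1-\rho)$, which is $10$ at the same
utilization.

In this paper, we determine the optimal guarantee for many large blocks, under
every bound on the difference between erase counts. At $\rho=0.9$ it is $5.5$,
as soon as a difference of two is allowed. Throughout, the workload is arbitrary
but does not depend on the random choices of the algorithm. Our contributions,
for an SSD with $N$ blocks of $k$ pages, are the following.
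\begin{itemize}
\item We prove that every online algorithm has worst-case write amplification
at least $A^*(\rho)-O(k^{-1/3})$, where
\begin{equation}
A^*(\rho)=1+\frac{\rho}{2(1-\rho)}=\frac{2-\rho}{2(1-\rho)}.
\label{eq:Astar}
\end{equation}
The algorithm may be randomized, separate hot and cold data, keep any number of
blocks open, and move pages at any time.
\item We propose the \emph{random-delay algorithm (RDA)}. For every $k$, its
long-run expected write amplification is at most $A^*(\rho)+O(N^{-1/4})$ on
every workload. Its erase counts never differ by more than two.
\item We show that the guarantee cannot be better than $1/(1-\rho)-o(1)$, as
$N,k\to\infty$, if erase counts must stay within one. The same holds for
algorithms with a single write frontier whose only freedom is the choice of
victim. This class includes single-frontier RGA with any window size.
\end{itemize}

We define the model in \S\ref{sec:model} and characterize the design space in
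\S\ref{sec:space}. We present and analyze RDA in \S\ref{sec:rda}. Numerical
values appear in \S\ref{sec:numerical}, related work in \S\ref{sec:related}, and
conclusions in \S\ref{sec:conclusion}. The two longer proofs are in the
Appendix.

\section{System Model}
\label{sec:model}

\subsection{Device and Workload}

The SSD has $N$ blocks of $k$ physical pages and stores up to $M$ logical pages,
where $1\le M<(N-1)k$. Its \emph{utilization} is $\rho=M/(Nk)$. Constants in
$O(\cdot)$ depend only on $\rho$, and are uniform when $\rho$ ranges over a
compact subset of $(0,1)$.

A physical page is \emph{clean}, \emph{valid} or \emph{invalid}. All pages start
clean. There are three operations.
\begin{itemize}
\item A \emph{host write} of a logical page programs it into a clean page, which
becomes valid. The previous copy, if any, becomes invalid.
\item A \emph{copy} programs the content of a valid page into a clean page. The
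destination becomes valid and the source becomes invalid.
\item An \emph{erasure} applies to a block without valid pages and makes all its
pages clean.
\end{itemize}
The erasures of a block divide its history into \emph{cycles}.

A \emph{workload} is a sequence $\sigma$ of logical pages to be written. Reads
do not change the state and are omitted. The workload is \emph{oblivious}: it
may depend on the algorithm, but not on the outcomes of its random choices.

\subsection{GC Algorithms}

A \emph{GC algorithm} sees the requests one at a time. It serves each request by
a host write together with any finite number of copies and erasures. It may use
randomness, and we do not limit its computation or its metadata.

We also consider the following narrower class. A \emph{selection-only} algorithm
first fills $N-1$ blocks with host writes, one block after another. From then
on, whenever the open block is full, it selects a victim among the $N-1$ full
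blocks. It copies the valid pages of the victim to the one clean block, which
becomes the open block, and erases the victim. Host writes fill the rest of the
open block. The selection rule is arbitrary. FIFO selects the block that was
filled earliest, and greedy selects one with the fewest valid pages. RGA
\cite{LLL13}, also known as $d$-choices \cite{VH13a}, applies the greedy rule to
$d$ random blocks.

\section{Design Space of GC Algorithms}
\label{sec:space}

We first define the two metrics. We then study the extreme points of the design
space, and finally state the full tradeoff.

\subsection{Metrics}

Let $B(\sigma)$ be the number of erasures made while serving $\sigma$. The
\emph{worst-case write amplification} of an algorithm is
\begin{equation}
\WA=\limsup_{n\to\infty}\ \max_{|\sigma|=n}\frac{k\,\E[B(\sigma)]}{n}.
\label{eq:WA}
\end{equation}
At most $k(B+N)$ pages are programmed in a run with $B$ erasures. If only full
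blocks are erased, at least $kB$ are programmed, so (\ref{eq:WA}) agrees with
the usual definition. A block that is erased before it is full is charged as if
it had been padded. A write amplification $\WA$ corresponds to a cleaning cost,
in the sense of \cite{LLL13}, of $k(1-1/\WA)$ pages per erasure.

The quantity $\E[B(\sigma)]$ cannot decrease when $\sigma$ is extended. Hence,
if $\WA<\infty$, then for each $\epsilon>0$ there is a constant $C_\epsilon$
such that
\begin{equation}
k\,\E[B(\sigma)]\le(\WA+\epsilon)|\sigma|+C_\epsilon\quad\text{for all }\sigma.
\label{eq:linear}
\end{equation}

An algorithm has \emph{wear gap} at most $\Delta$ if the erase counts of any two
blocks differ by at most $\Delta$. This must hold at all times, on every
workload, and for all random choices. The largest erase count is always at least
$B/N$, and with wear gap $\Delta$ it is at most $B/N+\Delta$. So an algorithm
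that minimizes $\WA$ and has a finite wear gap also minimizes the worst-case
rate at which its most worn block ages.

\subsection{GC Algorithms with Perfect Wear-Leveling}

The smallest possible wear gap is one. Under this constraint, FIFO is
essentially optimal.

\begin{theorem}
\label{thm:gap1}
Every GC algorithm with wear gap one has $\WA\ge Nk/(Nk-M+1)$. FIFO has wear gap
one and $\WA\le (N-1)k/((N-1)k-M)$.
\end{theorem}

\begin{proof}
Assume $\WA<\infty$. Write each logical page once, and let $B_0$ be the number
of erasures so far. Then write page~1 repeatedly. With wear gap one, the
erasures split into consecutive groups of $N$ that each contain every block
once. During each complete group that starts after the first $M$ requests, all
of the other $M-1$ pages are copied. After $n$ requests, therefore,
\[
k(B+N)\ge n+(M-1)\Big(\frac{B-B_0}{N}-2\Big).
\]
Since $\E[B_0]<\infty$, taking expectations and letting $n\to\infty$ gives the
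lower bound.

FIFO erases the blocks in cyclic order, so its wear gap is one. A block opened
in one GC operation is not selected in the next $N-2$ operations. So each
logical page is copied at most once in any $N-1$ consecutive operations. Only
full blocks are erased, and thus $kB\le n+M(B/(N-1)+1)$. This gives the upper
bound.
\end{proof}

\subsection{Deterministic and Selection-Only GC Algorithms}

For large $N$ and $k$, two broad classes of algorithms do no better than FIFO
even if they ignore wear. Part~(i) below is the known deterministic barrier
\cite{LNY22}. We include a proof for our model.

\begin{theorem}
\label{thm:classes}
(i) Every deterministic GC algorithm has $\WA\ge k/s$, where
$s=\lfloor(1-\rho)k\rfloor+1$.

(ii) Every selection-only algorithm, randomized or not, has $\WA\ge k/(k-v)$,
where $v=\lfloor (M-1)/(N-1)\rfloor$.
\end{theorem}

\begin{proof}
(i) Write each logical page once. Afterwards, always request a page that lies in
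a block with fewer than $s$ invalid pages. Such a page exists, because otherwise
$M\le N(k-s)<\rho Nk$. Charge the request to the current cycle of that block.
The request either ends this cycle or increases the number of invalid pages in
the block. Each cycle is therefore charged at most $s$ times, and
$n-M\le s(B+N)$. Since the algorithm is deterministic, this workload can be
fixed in advance.

(ii) Issue $N-1$ batches of $k$ requests. Each batch writes $v$ previously
unwritten pages other than page~1, and then writes page~1 a total of $k-v$
times. Afterwards, write only page~1. Every full block holds $v$ pages that are
never requested again, and each GC operation preserves this property. So each
erasure makes room for at most $k-v$ host writes.
\end{proof}

\subsection{The Minimum Cleaning Cost of Any GC Algorithm}
\label{subsec:lower}

We now remove all restrictions on the algorithm.

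\begin{theorem}
\label{thm:lower}
For every integer $q\ge1$, every GC algorithm satisfies
\begin{equation}
\WA\ \ge\ \Big(1-\frac1q\Big)A^*(\rho)
-\frac{1}{1-\rho}\sqrt{\frac{A^*(\rho)\,\rho\,q}{k}}.
\label{eq:lower}
\end{equation}
In particular, $q=\lceil k^{1/3}\rceil$ gives $\WA\ge A^*(\rho)-O(k^{-1/3})$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It uses one random workload for all
algorithms, which we describe here.

The workload first writes each logical page once, and then proceeds in
\emph{rounds} $t=1,2,\ldots$. Every logical page has a \emph{trial} in round~1.
A trial in round $t$ draws an independent value $U$ with
\begin{equation}
\Pr(U=0)=1-\rho,\qquad \Pr(U=u)=\rho/q\quad(1\le u\le q).
\label{eq:U}
\end{equation}
The page is written in round $t$ if and only if $U=0$. Its next trial is in
round $t+\max(U,1)$. The writes of a round are issued in increasing order of
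address.

To see why this workload is hard, charge $1$ for each page programmed. Also
charge a rent of
\begin{equation}
\mu=\frac{\rho}{(1-\rho)q}
\label{eq:mu}
\end{equation}
per round for each invalid page. Suppose that the block holding a page is erased
$j\le q$ rounds after a trial of that page. If $U=0$, we pay for the host write
and for $j$ rounds of rent. If $U>j$, we must copy the page before its next
trial. The expected charge is
\[
(1-\rho)(1+\mu j)+\rho(1-j/q)=1,
\]
whatever the value of $j$. For large $q$, there are about $2M/(\rho q)$ trials
per round. The rent per round is at most $\mu(Nk-M)=M/q$, or about $\rho/2$ per
trial. This leaves $1-\rho/2$ programmed pages for every $1-\rho$ host writes,
and their ratio is $A^*(\rho)$.

A real algorithm chooses $j$ after it sees which pages were overwritten. The
proof shows that this helps little, because one erasure time must serve all the
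pages of a block. The proof also extends to a write buffer of $o(M)$ pages.

\subsection{The Full Optimal Design Space}

For $\Delta\in\{1,2,\ldots,\infty\}$, let $\OPT(\Delta)$ be the infimum of $\WA$
over all GC algorithms with wear gap at most $\Delta$. The following theorem is
our main result.

\begin{theorem}
\label{thm:main}
Let $N\to\infty$ and $k\to\infty$, at any relative rate, with
$M/(Nk)\to\rho\in(0,1)$. For oblivious workloads,
\[
\OPT(\Delta)\ \longrightarrow\
\begin{cases}
1+\dfrac{\rho}{1-\rho}, & \Delta=1,\\[2.5ex]
1+\dfrac{\rho}{2(1-\rho)}, & 2\le\Delta\le\infty.
\end{cases}
\]
If the infimum is restricted to deterministic algorithms, or to selection-only
algorithms, then the limit is $1/(1-\rho)$ for every $\Delta$.
\end{theorem}

\begin{proof}
All bounds in Theorems~\ref{thm:gap1} and~\ref{thm:classes} tend to
$1/(1-\rho)$, and FIFO is both deterministic and selection-only. This settles
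$\Delta=1$ and the two restricted classes. For $\Delta\ge2$, the lower bound is
Theorem~\ref{thm:lower} and the upper bound is Corollary~\ref{cor:rda} below.
\end{proof}

In terms of cleaning cost, the two levels are $k\rho$ and $k\rho/(2-\rho)$ pages
per erasure. Obliviousness is necessary for the lower level. If the workload
could observe the placement, the proof of Theorem~\ref{thm:classes}(i) would
apply to randomized algorithms as well.

\section{Random-Delay Algorithm}
\label{sec:rda}

We first explain the idea informally. Measure time in host writes, and suppose
that each live page is copied once every $T$ time units. This costs at most
$M/T$ copies per host write. If a new block is first cleaned $T$ units after it
is written, then a workload that overwrites its data at once makes each invalid
page wait for $T$ units. The spare space then allows only $T=Nk-M$.

RDA makes the \emph{first} delay uniformly random in $(0,T]$, and keeps all
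later delays equal to $T$. An invalid page now waits $T/2$ units on average,
however long it was valid. We can therefore take $T=2(Nk-M)$, and
$1+M/T=A^*(\rho)$. It remains to respect the capacity at all times, and to
balance the wear although blocks are occupied for very different lengths of
time.

\subsection{Algorithm Details}

\paragraph{Parameters.}
RDA has integer parameters $a\ge1$ and $R\ge a+2$, and a \emph{chunk size}
$b\in\{1,k\}$. Define
\begin{equation}
\begin{gathered}
p=R-a,\qquad L=R+a,\qquad m=L-1,\\
c=\Big\lfloor\frac{N}{RLm}\Big\rfloor,\qquad h=2ac,\qquad g=c(p-1)L,
\end{gathered}
\label{eq:param}
\end{equation}
and assume $c\ge1$. Note that $h+g=cpm$. We call $cRLm$ of the blocks
\emph{active}. The other blocks never hold data.

\paragraph{The erase schedule.}
RDA works in \emph{steps}. \emph{Phase} $n$ consists of the steps
$(n-1)R+1,\ldots,nR$. The blocks to be erased in each step are fixed in advance
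by the next lemma, which is proved in Appendix~\ref{app:schedule}.

\begin{lemma}
\label{lem:schedule}
One can assign to each block a strictly increasing sequence of erasure steps,
indexed by $\mathbb{Z}$, with the following properties.
\begin{enumerate}
\item[(i)] For each block, erasure number $n$ lies in phase $n-1$ or phase $n$.
\item[(ii)] In every step $t-1$, exactly $hm+h+g$ active blocks are erased. For
each $j=0,\ldots,m-1$, exactly $h$ of them are next erased in step $t+j$. The
other $h+g$ are next erased in step $t+m$.
\end{enumerate}
\end{lemma}

RDA starts by erasing, once, each block whose erasure number~1 lies in phase~0.
It then follows the schedule from step~1.

\paragraph{Data placement.}
In step $t$, RDA writes only to active blocks that were scheduled for erasure in
step $t-1$. These blocks are clean. For each $j=1,\ldots,m$, it takes $h$ of
those next erased in step $t+j$ as \emph{host blocks}. The remaining $g$ blocks
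with $j=m$ are \emph{copy blocks}. The $h$ blocks with $j=0$ stay empty.

The \emph{lane} of a block is the step of its next erasure, modulo $m$. The lane
of a stored logical page is the lane of its block. Thus step $t$ has $h$ host
blocks in each of the $m$ lanes, and $g$ copy blocks in lane $t$.

At the start of step $t$, every stored page lies in a block that is next erased
in one of the steps $t,\ldots,t+m-1$. The pages that must move in step $t$ are
therefore exactly those in lane $t$. We call them the \emph{survivors}.
Algorithm~\ref{alg:rda} shows how RDA proceeds.

\begin{algorithm}[ht]
\caption{Random-Delay Algorithm (RDA), at step $t$}
\label{alg:rda}
\begin{algorithmic}[1]
\IF{there are at most $gk$ survivors}
\STATE copy the survivors to the copy blocks;
\STATE erase the blocks scheduled for step $t$;
\STATE divide the next $hmk$ requests into chunks of $b$ consecutive requests;
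\STATE assign the chunks to lanes uniformly at random, with $hk/b$ chunks per
lane;
\STATE write each request, as it arrives, to a host block in the lane of its
chunk;
\ELSE
\STATE run a repair, which occupies this step and the next $Q-1$ steps;
\ENDIF
\end{algorithmic}
\end{algorithm}

A step that executes lines 2--6 is called \emph{regular}. Lines 4--5 use only
the positions of the requests, so RDA is online.

\paragraph{Repair.}
A repair draws an independent uniform \emph{target lane} for every stored page.
It repeats the whole draw until no lane is the target of more than $gk$ pages.
It then runs $Q=m\lceil g/h\rceil$ steps without host writes. In each such step
$t$, it does the following.
\begin{enumerate}
\item It moves the survivors with target $t$ to the copy blocks.
\item For each other lane, it moves as many survivors with that target as fit
into the $h$ host blocks of that lane.
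\item It moves the remaining survivors to any room left in the host and copy
blocks, and erases the blocks scheduled for step $t$.
\end{enumerate}

\begin{lemma}
\label{lem:repair}
Every repair step is feasible. At the end of a repair, every stored page is in
its target lane.
\end{lemma}

\begin{proof}
Of the $hm+h+g$ active blocks erased in step $t$, exactly $h$ were erased in
step $t-1$, and these are empty. So there are at most $(hm+g)k$ survivors, which
is the capacity of the host and copy blocks. At most $gk$ survivors have target
$t$, so they fit in the copy blocks. In particular, a page that reaches its
target lane stays in that lane.

Fix a lane and $m$ consecutive repair steps. Every stored page is a survivor in
at least one of these steps. So either all misplaced pages with this target
reach it, or in some step $hk$ of them do. At most $gk$ pages have this target.
Hence $\lceil g/h\rceil$ groups of $m$ steps suffice.
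\end{proof}

\subsection{Performance Analysis of RDA}

\begin{theorem}
\label{thm:rda}
Suppose that $gk\ge(1+\epsilon)M/m$ for some $0<\epsilon\le1$, and that
\[
\delta:=\exp\Big(-\frac{\epsilon^2M}{3mb}\Big)\le\frac1{8m}.
\]
Then RDA has wear gap at most two, and
\begin{equation}
\WA\ \le\ \frac{L}{2a}\cdot\frac{N}{cRLm}\cdot(1+16Q\delta).
\label{eq:rda}
\end{equation}
\end{theorem}

\begin{proof}
\emph{Wear gap.} The initial erasures leave all counts in $\{0,1\}$. They also
ensure that erasure number $n\ge1$ of a block is its $n$-th actual erasure. By
Lemma~\ref{lem:schedule}(i), every count lies in $\{n-1,n,n+1\}$ throughout
phase $n$. Repairs follow the same schedule, so the gap never exceeds two. It
also follows that
\begin{equation}
B\le N(T/R+2)\quad\text{after $T$ steps.}
\label{eq:steps}
\end{equation}

\emph{Probability of a repair.} Fix a workload and extend it arbitrarily to an
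infinite sequence. An \emph{epoch} is a maximal run of regular steps. Consider
an epoch that follows a repair, and condition on the history before the targets
of that repair are drawn. This fixes the first step of the epoch, its first
request, and the set of pages stored when it begins. The first epoch is treated
in the same way, with no stored pages.

Imagine that all later steps are regular, and draw their chunk assignments. The
contents of all chunks are then fixed by the workload. Label each stored page
with the lane of the chunk that contains its latest write, or with its target if
it has not been written since the repair. Let $X_t$ be the number of pages with
label $t \bmod m$ at the start of step $t$. Copies in regular steps preserve
lanes. So, by Lemma~\ref{lem:repair}, the next repair starts at the first step
$t$ with $X_t>gk$.

Fix $t$. Give each chunk of an earlier step of the epoch a \emph{weight}, equal
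to the number of its writes that are still the latest write of their page at the
start of step $t$. The weights are deterministic and lie in $[0,b]$. Consider a
step whose chunks have total weight $w$. Its contribution $Y$ to $X_t$ is the
weight of a uniform sample, without replacement, of a fraction $1/m$ of its
chunks. By \cite[Theorem~4]{Hoeffding63}, the expectation of a continuous convex
function of such a sum is at most its value under sampling with replacement.
Using $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$, we obtain
\[
\E\, e^{\theta Y/b}\le\exp\Big(\frac{(e^\theta-1)w}{mb}\Big)\qquad(\theta>0).
\]
Suppose for the moment that the targets are drawn only once, without rejection.
A page that is still labeled by its target then contributes an indicator that
satisfies the same bound with $w=1$. All contributions are independent, and the
values $w$ sum to at most $M$. Markov's inequality with $e^\theta=1+\epsilon$
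gives
\[
\Pr(X_t>gk)\le
\Big(\frac{e^{\epsilon}}{(1+\epsilon)^{1+\epsilon}}\Big)^{M/(mb)}\le\delta.
\]
The same estimate, applied to the targets alone, shows that a draw is rejected
with probability at most $m\delta\le1/2$. Conditioning on acceptance therefore
gives $\Pr(X_t>gk)\le2\delta$.

\emph{Cost of repairs.} Let $J=\lfloor1/(4\delta)\rfloor$, so that
$J\ge1/(8\delta)$. By a union bound, each epoch has at least $J$ steps with
probability at least $1/2$, given the earlier epochs. Serving $n$ requests takes
$n'=\lceil n/(hmk)\rceil$ regular steps, and $\lceil n'/J\rceil$ such long
epochs suffice. The expected number of repairs is thus at most
$2\lceil n'/J\rceil$, and the expected number of steps is at most
$n'+2Q\lceil n'/J\rceil$. By (\ref{eq:steps}),
\[
\WA\le\frac{N}{Rhm}\Big(1+\frac{2Q}{J}\Big).
\]
Substituting $h=2ac$ gives (\ref{eq:rda}).
\end{proof}

\begin{corollary}
\label{cor:rda}
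Let $N$ be sufficiently large in terms of $\rho$, and let $k\ge1$ be arbitrary.
With suitable parameters, RDA has wear gap at most two and
$\WA\le A^*(\rho)+O(N^{-1/4})$.
\end{corollary}

\begin{proof}
Take $L=\lfloor N^{1/4}\rfloor$, $\epsilon=1/L$ and $b=k$. Put
$\rho'=(1+1/L)^2\rho$ and
\[
a=\Big\lfloor\frac{(1-\rho')L-1}{2-\rho'}\Big\rfloor,\qquad R=L-a.
\]
For large $N$ we have $a\ge1$, $p\ge2$ and $L/(2a)=A^*(\rho)+O(1/L)$. The choice
of $a$ gives $p-1\ge\rho'R$. Since $RLm\le L^3$, we have $c\ge L$, and so
$N\le(1+1/L)\,cRLm$. Therefore
\[
gm=c(p-1)Lm\ge\rho'\,cRLm\ge(1+\epsilon)\rho N,
\]
which is the first hypothesis of Theorem~\ref{thm:rda}. Also,
$\delta\le e^{-\rho L/3}$ and $Q=O(L^3)$. So the second hypothesis holds for
large $N$, and (\ref{eq:rda}) gives the result.
\end{proof}

\subsection{Deployment of RDA}

RDA needs no statistics about the workload and never searches for a victim. With
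$b=k$, each chunk fills one block, so only one host block is open at a time.
With $b=1$, RDA keeps $m$ host blocks open, and in return the exponent in
$\delta$ grows by a factor of $k$.

RDA is designed for the worst case and does not profit from easy workloads. For
example, it erases at the same rate under sequential writes, where greedy copies
almost nothing. Repairs are rare, but they suspend host writes, and we prove no
useful bound on latency.

\section{Numerical Results}
\label{sec:numerical}

The values in this section come from the formulas and not from simulation.

\paragraph{Large blocks.}
Under uniform random writes, FIFO and greedy have large-block write
amplification $1/(1-e^{-x})$, where $x>0$ solves $\rho=(1-e^{-x})/x$
\cite{Desnoyers12}. After substituting for $\rho$, the inequality
$1/(1-e^{-x})<A^*(\rho)$ reduces to $x<\sinh x$. So, in this limit, uniform
random writes are never the hardest workload. Table~\ref{tab:values} shows that
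they are nevertheless close to the hardest at high utilization.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Utilization $\rho$ & 0.70 & 0.80 & 0.85 & 0.90\\
\hline\hline
Uniform workload, greedy & 1.88 & 2.69 & 3.52 & 5.18\\
Worst workload, randomized, $\Delta\ge2$ & 2.17 & 3.00 & 3.83 & 5.50\\
Worst workload, deterministic or $\Delta=1$ & 3.33 & 5.00 & 6.67 & 10.00\\
\hline
\end{tabular}
\caption{Optimal write amplification as $N,k\to\infty$.}
\label{tab:values}
\end{table}

\paragraph{A finite device.}
Take $k=64$ and $\rho=0.85$, as in \cite{LLL13}, and $N=881{,}100$. With 4KB
pages this is about 215GB of flash. Choose $a=11$, $R=89$ and $b=1$. Then
$m=99$, $c=1$, $h=22$ and $g=7700$. We have $gk=492{,}800$ and $M/m=484{,}160$,
so Theorem~\ref{thm:rda} applies with $\delta<e^{-51}$ and gives $\WA<4.55$. On
the same device, every deterministic algorithm and every selection-only
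algorithm has $\WA\ge6.4$ by Theorem~\ref{thm:classes}.

\section{Related Work}
\label{sec:related}

Most analytical studies of GC fix a stochastic workload. Bux and Iliadis
\cite{BI10} and Desnoyers \cite{Desnoyers12} analyze greedy cleaning, and Yang
et al.\ \cite{YMR15} prove it optimal for memoryless workloads. Li et al.\
\cite{LLL13} and Van Houdt \cite{VH13a} study randomized victim selection with
mean field models. Other studies improve the placement of data, for example by
keeping copied pages apart from host writes \cite{VH13b}, as RDA also does, or
by grouping pages by age or update frequency \cite{RO92,LL21}. Our lower bound
applies to all such placement schemes, provided that they have no advance
knowledge of the requests.

The closest work is that of Lange, Naor and Yadgar, who study SSD management in
the worst case. They give a near-optimal offline algorithm and establish the
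online optimality of greedy that Theorem~\ref{thm:classes}(i) reflects
\cite{LNY22}. They go below that barrier by using predictions of future requests
\cite{LNY22,LNY25}. RDA goes below it without predictions. To our knowledge, the
randomized value (\ref{eq:Astar}) has not been determined before.

Randomization is already known to help wear-leveling. Ben-Aroya and Toledo
\cite{BT11} and Lange et al.\ \cite{LNY24} give randomized online algorithms
with optimality guarantees for the number of writes served before wear-out.
Verschoren and Van Houdt \cite{VVH16} and Van Houdt \cite{VH23} use mean field
models and simulation to show that good endurance can be cheap for particular
algorithms and workloads. Theorem~\ref{thm:main} differs in that it treats every
hard bound on the wear gap together with the exact limiting cleaning cost.

Several ingredients of our proofs are classical. Balancing the cost of checks
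against the delay in detecting a failure is the inspection problem of Barlow et
al.\ \cite{BHP63}. Diamond \cite{Diamond82} solves a minimax version on a finite
interval by randomizing over a one-parameter family of schedules, and the random
first delay of RDA is in this spirit. The use of a uniform distribution to make
an opponent indifferent is familiar from General Lotto games \cite{Hart08}.
Bounding randomized algorithms through a random input is due to Yao
\cite{Yao77}.

\section{Conclusions}
\label{sec:conclusion}

For oblivious workloads and many large blocks, we have determined the optimal
worst-case write amplification under every bound on the wear gap. It is
$1/(1-\rho)$ for a gap of one, and $(2-\rho)/(2(1-\rho))$ for every larger gap.
The second value needs randomization, and random victim selection with a single
write frontier does not reach it. RDA reaches it by randomizing the first
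cleaning of new data while erasing blocks on a fixed schedule.

We have not determined the optimum for a fixed block size. The guarantee of RDA
holds for every $k$, but Theorem~\ref{thm:lower} matches it only as
$k\to\infty$, and it is uninformative for the finite device of
\S\ref{sec:numerical}.

\appendix

\section{Proof of the Lower Bound}
\label{app:lower}

We prove Theorem~\ref{thm:lower}. We first derive an inequality that holds in
every run. We then bound the term in it that reflects the algorithm's freedom to
choose erasure times.

We may assume $\WA\le A^*(\rho)$. Run the algorithm on the workload of
\S\ref{subsec:lower}. Generate this workload from independent variables
$U_{x,t}$ with law (\ref{eq:U}), where $U_{x,t}$ is used if page $x$ has a trial
in round $t$. These variables are independent of the algorithm's random choices.
Let $\mathcal{F}_t$ be generated by those choices and by the variables of rounds
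$1,\ldots,t$. Both the state of the SSD at the start of round $t$ and the set of
pages with a trial in that round are $\mathcal{F}_{t-1}$-measurable.

Fix a horizon $\tau$. Sums over $i$ range over the trials of rounds
$1,\ldots,\tau$. Trial $i$ has round $t_i$ and value $U_i$, and we put
$W_i=\ind{U_i=0}$. Then $n=\sum_iW_i$ is the number of host writes in these
rounds. Let $B$ be the total number of erasures up to the end of round $\tau+q$.

We identify a cycle by its block and the number of earlier erasures of that
block. Let $\kappa_i$ be the cycle that holds the page of trial $i$ at the start
of round $t_i$. Let $e(\kappa)$ be the round in which cycle $\kappa$ ends, with
$e(\kappa)=\infty$ if it never ends. Put $j_i=e(\kappa_i)-t_i\ge0$. With $\mu$
as in (\ref{eq:mu}) and $y_+=\max(y,0)$, define
\[
\eta_i(j)=\ind{U_i>j}-\mu W_i\,(q-j)_+ .
\]
Note that $\eta_i(j)=0$ for $j\ge q$.

\begin{lemma}
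\label{lem:account}
In every run,
\begin{equation}
k(B+N)+\frac{M(\tau+q)}{q}\ \ge\ \frac{n}{1-\rho}+\sum_i\eta_i(j_i).
\label{eq:account}
\end{equation}
\end{lemma}

\begin{proof}
The \emph{window} of trial $i$ consists of rounds $t_i,\ldots,t_i+\max(U_i,1)-1$.
The windows of one page are disjoint, and they all end by round $\tau+q$. If
$W_i=1$, the page is programmed in its window by a host write. If $U_i>j_i$, the
block that holds the page at the start of the window is erased within the
window, so the page is copied within the window. The two cases exclude each
other. Hence
\begin{equation}
k(B+N)\ge\sum_i\big(W_i+\ind{U_i>j_i}\big).
\label{eq:programs}
\end{equation}

If $W_i=1$, the physical page that held the data at the start of round $t_i$ is
invalid at the ends of rounds $t_i,\ldots,t_i+j_i-1$. Different trials with
$W_i=1$ give different pairs of a physical page and a cycle. At the end of each
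round, at most $Nk-M$ pages are invalid. Hence
\begin{equation}
(Nk-M)(\tau+q)\ge\sum_iW_i\min(j_i,q).
\label{eq:rent}
\end{equation}

Add $\mu$ times (\ref{eq:rent}) to (\ref{eq:programs}). The claim follows from
$\mu(Nk-M)=M/q$, $\min(j,q)=q-(q-j)_+$ and $1+\mu q=1/(1-\rho)$.
\end{proof}

\begin{lemma}
\label{lem:fluct}
We have
\[
\E\Big|\sum_i\eta_i(j_i)\Big|\le\frac{\sqrt{\rho\,q\,\E[B]\,\E[n]}}{1-\rho}.
\]
\end{lemma}

\begin{proof}
Let $\eta_{x,t}(j)$ be defined from $U_{x,t}$ in the same way as $\eta_i(j)$
from $U_i$. For fixed $0\le j<q$ and $y=1-j/q$, we have
\[
\E\,\eta_{x,t}(j)=\rho y-(1-\rho)\mu qy=0,\qquad
\E\,\eta_{x,t}(j)^2=\rho y+\frac{\rho^2y^2}{1-\rho}\le\frac{\rho}{1-\rho}.
\]
Let $I_{x,t,\kappa}$ indicate that page $x$ has a trial in round $t$ and lies in
cycle $\kappa$ at the start of that round. For each fixed cycle $\kappa$ and
round $r$, define
\[
Z(\kappa,r)=\sum_{t=1}^{\min(r,\tau)}\sum_x I_{x,t,\kappa}\,\eta_{x,t}(r-t).
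\]
The indicator $I_{x,t,\kappa}$ is $\mathcal{F}_{t-1}$-measurable. Given
$\mathcal{F}_{t-1}$, the variables $\eta_{x,t}(r-t)$ for different $x$ are
independent and have mean zero. So the terms of $Z(\kappa,r)$ are orthogonal.

Each trial belongs to one cycle and contributes to at most $q$ values of $r$.
The expected number of trials is $\E[n]/(1-\rho)$. Therefore
\[
\E\sum_{\kappa,r}Z(\kappa,r)^2\le
q\cdot\frac{\rho}{1-\rho}\cdot\frac{\E[n]}{1-\rho}.
\]

If $\kappa_i$ has not ended by round $\tau+q$, then $\eta_i(j_i)=0$. Grouping
the other trials by cycle gives
\[
\sum_i\eta_i(j_i)=\sum_{\kappa:\,1\le e(\kappa)\le\tau+q}Z(\kappa,e(\kappa)).
\]
This sum has at most $B$ terms. By the Cauchy--Schwarz inequality, its absolute
value is at most $\big(B\sum_{\kappa,r}Z(\kappa,r)^2\big)^{1/2}$, however the
rounds $e(\kappa)$ were chosen. Taking expectations and applying the
Cauchy--Schwarz inequality again proves the lemma.
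\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The trials of each page form a renewal process with mean gap
\[
\gamma=(1-\rho)+\frac{\rho(q+1)}{2}.
\]
By the elementary renewal theorem, $\E[n]\sim(1-\rho)M\tau/\gamma$ as
$\tau\to\infty$. At most $n+M(q+1)$ requests are issued up to the end of round
$\tau+q$. Applying (\ref{eq:linear}) conditionally on the workload gives
$\limsup_\tau k\E[B]/\E[n]\le\WA$.

Take expectations in (\ref{eq:account}), apply Lemma~\ref{lem:fluct}, divide by
$\E[n]$, and let $\tau\to\infty$. We obtain
\[
\WA+\frac{\gamma}{(1-\rho)q}\ \ge\
\frac1{1-\rho}-\frac1{1-\rho}\sqrt{\frac{\WA\rho q}{k}}.
\]
Since $1-\gamma/q=(1-\rho/2)(1-1/q)$ and $\WA\le A^*(\rho)$, this implies
(\ref{eq:lower}).
\end{proof}

\paragraph{Extension to a write buffer.}
Suppose that up to $K\ge1$ logical pages may reside in a buffer instead of in
flash. The proof needs three changes. First, discard the trials whose page is in
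the buffer at the start of the round. There are at most $K$ of them per round,
and they are determined by $\mathcal{F}_{t-1}$, so Lemma~\ref{lem:fluct} still
holds. Second, a page counted in (\ref{eq:programs}) is either programmed within
its window or is in the buffer when the window ends. The latter occurs for at
most $K$ trials per round. Third, replace $Nk-M$ by $Nk-M+K$ in (\ref{eq:rent}).

These changes cost $O(K(\tau+q))$ in (\ref{eq:account}), and hence $O(Kq/M)$ in
(\ref{eq:lower}). If $k\to\infty$ and $K=o(M)$, the choice
$q=\lceil\min(k^{1/3},\sqrt{M/K})\rceil$ still gives $\WA\ge A^*(\rho)-o(1)$.

\section{Proof of the Erase Schedule}
\label{app:schedule}

We prove Lemma~\ref{lem:schedule}. An inactive block receives its erasure number
$n$ in the last step of phase $n$. For the active blocks it suffices to treat
$c=1$ and take $c$ copies of the construction.

\paragraph{The graph of cycles.}
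Form a directed multigraph whose vertices are the steps $t\in\mathbb{Z}$. From
each $t$, draw $2a$ \emph{short} arcs to $t+\ell$ for each $\ell=1,\ldots,m$,
and $pm$ \emph{long} arcs to $t+L$. Every vertex has in-degree and out-degree
$(2a+p)m=Lm$. The number of arcs that go from steps at most $t$ to steps after
$t$ equals the total length of the arcs leaving one vertex, which is
\[
2a\cdot\frac{mL}{2}+pmL=RLm.
\]
So any matching of incoming to outgoing arcs at each vertex splits the graph
into $RLm$ two-way infinite paths. We assign one active block to each path, and
erase it at the vertices of the path. Property~(ii) then holds, since $h=2a$ and
$h+g=pm$. It remains to choose the matchings so that property~(i) holds.

\paragraph{Labels.}
The \emph{position} of a step $t$ in phase $n$ is $nR-t\in\{0,\ldots,R-1\}$. An
arc has \emph{type} $i$ if its head lies $i$ phases after its tail. Since
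$L<2R$, the type is 0, 1 or 2. An arc of type $i$ from position $y$ to position
$z$ has length $y-z+iR$. We label each end of each arc \emph{late} or
\emph{early}, as follows.
\begin{itemize}
\item An arc of type 0 has a late tail and an early head. Exactly $2ay$ such
arcs leave a vertex at position $y$.
\item An arc of type 2 has an early tail and a late head.
\item An arc of type 1 has the same label at both ends. Short arcs of type 1
join $y$ to $z$ exactly when $y-z\le a-1$. Of these $2a$ parallel arcs, we label
\begin{equation}
2(y-z)_++2(z-p+1)_+
\label{eq:short}
\end{equation}
late. Long arcs of type 1 join $z+a$ to $z$, for $0\le z<p$. Of these $pm$
parallel arcs, we label
\begin{equation}
(z+1)(z+2a)
\label{eq:long}
\end{equation}
late. All other arcs of type 1 are early.
\end{itemize}
There are enough arcs for these choices. Each term of (\ref{eq:short}) is at
most $2a$. If both terms are positive, their sum is
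$2(y-p+1)\le2(R-p)=2a$. The number (\ref{eq:long}) is at most $p(p-1+2a)=pm$.

\begin{lemma}
\label{lem:balance}
At a vertex at position $z$, the number of late tails and the number of late
heads both equal $(z+a)(z+a+1)$.
\end{lemma}

\begin{proof}
\emph{Tails.} Consider a vertex at position $y$, and let $u=\min(y,a-1)$. Arcs
of type 0 contribute $2ay$ late tails. The first term of (\ref{eq:short})
contributes $u(u+1)$. The second term contributes $a(a+1)$, because every
position $z\ge p$ satisfies $y-z\le a-1$. If $y\ge a$, long arcs contribute
$(y-a+1)(y+a)=y(y+1)-a(a-1)$. Whether $y<a$ or $y\ge a$, the total is
\[
2ay+y(y+1)+a(a+1)=(y+a)(y+a+1).
\]

\emph{Heads at $z<p$.} An arc of type 2 would have length at least $2R-z>L$, so
none arrives. Short arcs of type 1 arrive from $y=0,\ldots,z+a-1$ and contribute
$a(a-1)$. Adding (\ref{eq:long}) gives
\[
a(a-1)+(z+1)(z+2a)=(z+a)(z+a+1).
\]

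\emph{Heads at $z=p+w$, where $0\le w<a$.} An arc of type 2 from position $y$
has length $L+y-w$. So short arcs of type 2 arrive from each $y<w$, and long
ones from $y=w$. They contribute $2aw+pm$. Short arcs of type 1 arrive from all
$R$ positions and contribute $(a-1-w)(a-w)+2(w+1)R$. No long arc of type 1
arrives. Using $pm=R^2-R-a^2+a$, the total is
\[
2aw+pm+(a-1-w)(a-w)+2(w+1)R=(R+w)(R+w+1).
\]
Since $R+w=z+a$, this is the stated value.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
In-degrees equal out-degrees. So, by Lemma~\ref{lem:balance}, at each vertex we
can match late heads to late tails and early heads to early tails. Every erasure
on every path then has a well-defined label. Give an erasure in phase $n$ the
number $n$ if it is late, and the number $n+1$ if it is early.

Along an arc of type 0, the phase is unchanged and the label goes from late to
early. Along an arc of type 1, the phase grows by one and the label is
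unchanged. Along an arc of type 2, the phase grows by two and the label goes
from early to late. In each case the number grows by exactly one. The erasures
of each block are thus numbered by consecutive integers, and erasure number $n$
lies in phase $n-1$ or phase $n$. This is property~(i).
\end{proof}

\end{document}
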